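# Limits on the transient peak under input delay and state quantization for single-input linear systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to factors polynomial in the input delay $D$, the smallest worst-case transient peak that a causal controller can achieve from quantized measurements of the plant and actuator states. The plant is linear, controllable, single-input and of order $n$, and its eigenvalues have real parts $\alpha_1\ge\dots\ge\alpha_n$ with $\alpha_1>0$. The quantizer has a piecewise constant zoom and is known only through its range and error bound, with error-to-range ratio $\rho\le1/4$. With $r_i=\max\{1,\rho e^{\alpha_iD}\}$, the optimal peak of the plant and actuator states, from the unit ball, is of order
$$\max\Big\{r_1e^{\alpha_1D},\ \max_{k}\,(r_1\cdots r_k)^{n+1-k}\Big\}.$$
For $n\ge3$ the lower bound assumes that the system matrix is invertible and that no $n-1$ distinct eigenvalues share a real part, unless the quantizer may vary in time. A globally stabilizing switched predictor law attains the bound, and minimizes the peak of the plant state alone in the same sense. For componentwise quantizers only the first term remains.

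## 1 Introduction

Predictor feedback removes an input delay from the stability analysis of a linear system [2, 3], and zooming does the same for quantization [4, 5]. Neither removes the transient. An unstable plant runs in open loop for $D$ time units, so its state can grow by the factor $e^{\alpha_1D}$ whatever the controller does. It is natural to ask how much quantization adds to this, and what resolution makes the addition negligible.

Stabilization under both delay and quantization is studied in [6, 7] and, for arbitrarily long input delays, by Koudohode and Bekiaris-Liberis [1], which is the closest work. Their switched predictor is globally stabilizing under a condition that forces the error-to-range ratio below $|K|^{-2}e^{-(|A|+|A+BK|+3)D}$, where $K$ is the feedback gain. They give no converse. Converses are available when the designer chooses the encoder. These include the data-rate theorem [8], the delay independence of the minimal bit rate for scalar plants [9], the exact worst-case deviation of a scalar plant with delay and limited rate [10], and a recent scalar, delay-free $H_\infty$ bound [11]. They count bits, and so do not apply to the sensor of [1], which is centered at the origin, is only partly known, and may be read continuously.

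In this paper we solve the peak problem for that sensor, up to polynomial factors in $D$, under the assumptions stated in the abstract. Three consequences follow.

- The ratio needed to match the peak of exact measurements is $e^{-\alpha_1D}$.
- At a fixed ratio, the exponential growth rate of the peak is at least doubled. For componentwise quantizers it is exactly doubled.
- For general quantizers this rate can be multiplied by $\lfloor (n+1)^2/4\rfloor$, and it depends even on the number of stable modes.

The design sweeps the set of possible states across the origin, where a small zoom gives an accurate reading. Probing a saturated or sign-valued sensor is an idea found in [12, 13], and the cost of a single fast motion is due to Seidman [14]. For the lower bound we discard initial conditions from nested boxes, as in volume proofs of the data-rate theorem [8] and in Diophantine constructions such as [15]. To our knowledge, the new elements are the optimal cost of a sweep, the proof that no controller avoids this cost, and the realization of the adverse readings by one time-invariant quantizer.

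Section 2 describes the problem and the control law. Sections 3 and 4 prove the upper and lower bounds. Section 5 treats componentwise quantizers, Section 6 gives examples, and Section 7 concludes.

*Notation:* $|\cdot|$ is the Euclidean norm or the induced matrix norm, $\|(X,u)\|=|X|+\|u\|_\infty$, and $a^+=\max\{a,0\}$. Positive constants $C,c$ depend only on $(A,B)$ and may change from line to line. We write $a\lesssim b$ if $a\le C(1+D)^cb$, and $a\approx b$ if $a\lesssim b\lesssim a$.

## 2 Problem Formulation and Control Design

### 2.1 The Plant and Its Cascade Coordinates

We write $\dot X(t)=AX(t)+BU(t-D)$, with $X\in\mathbb R^n$ and $U$ scalar, as
$$\dot X(t)=AX(t)+Bu(0,t),\qquad u_t=u_x\ \text{ on }[0,D],\qquad u(D,t)=U(t).\tag{1}$$
The initial actuator state $u_0$ is piecewise continuous. Throughout, $(A,B)$ is controllable. The real parts of the eigenvalues of $A$, with multiplicity, are $\alpha_1\ge\dots\ge\alpha_n$, and $\alpha_1>0$.

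There is a basis $b_1,\dots,b_n$ with $b_n=B$ in which $A$ has the following form. Its diagonal blocks are $[a]$ or $\left[\begin{smallmatrix}a&1\\-\omega^2&a\end{smallmatrix}\right]$ with $\omega>0$, in order of nonincreasing $a$. Every superdiagonal entry is 1, and all other entries outside the blocks vanish. Indeed, a pair of this form is controllable, and controllable single-input pairs with the same characteristic polynomial are similar. We write $\xi_i$ for the $i$th coordinate of a vector $\xi$ in this basis.

The form of $A$ gives
$$(e^{At}B)_i=\frac{t^{n-i}}{(n-i)!}+O(|t|^{n-i+1})\qquad(t\to0),\tag{2}$$
$$|(e^{At}\xi)_i|\le C(1+t)^{n-1}e^{\alpha_it}|\xi|\qquad(t\ge0).\tag{3}$$
Call $R=(R_1,\dots,R_n)$ *ordered* if $R_1\ge\dots\ge R_n\ge1$ and $R$ is constant on each block. Put $\mathcal B(R)=\{\xi:|\xi_i|\le R_i\ \text{for all }i\}$. For ordered $R$, block triangularity gives
$$A\mathcal B(R)\subset C\mathcal B(R),\qquad e^{At}\mathcal B(R)\subset C\mathcal B(R)\quad(0\le t\le1).\tag{4}$$

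### 2.2 Quantizers, Controllers and Peaks

As in [1], the measurement is
$$y=(y_1,y_2)=\big(\mu q_1(X/\mu),\ \mu q_2(u/\mu)\big),$$
where $\mu>0$ is the zoom. The maps $q_1$ on $\mathbb R^n$ and $q_2$ on $L^\infty([0,D])$ are locally Lipschitz and satisfy:

- **P1.** $\|(q_1(X)-X,\,q_2(u)-u)\|\le\Delta$ whenever $\|(X,u)\|\le M$.
- **P2.** $\|(q_1(X),q_2(u))\|>M-\Delta$ whenever $\|(X,u)\|>M$.
- **P3.** $q_1$ and $q_2$ vanish near zero.

After rescaling $q$ and $\mu$, we may take $M=1$ and $\Delta=\rho$. We assume $0<\rho\le1/4$ and denote this class of quantizers by $\mathcal Q_\rho$.

Call a reading *valid* if its norm is at most $3\mu/4$. Properties P1 and P2 imply:

**(V)** A signal of norm at most $\mu/2$ gives a valid reading. A valid reading comes from a signal of norm at most $\mu$ and has error at most $\rho\mu$.

This holds for the signal $(X,u)$ with reading $y$. Taking $u=0$ in P1 and P2 shows that it also holds for $X$ with reading $y_1$.

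A *controller* is any nonanticipating map from $y$ to $(U,\mu)$ with the following properties. The input $U$ is measurable and locally bounded. The zoom $\mu$ is piecewise constant, with finitely many pieces on bounded intervals. The closed loop has exactly one solution on each $[0,T]$, for every quantizer in the class and every initial condition. A controller may depend on $A,B,D,\rho$, but, like the law of [1], not on the particular quantizer.

For $\nu\in\{0,1\}$, the *peak* of a controller is
$$\Gamma_\nu=\sup_{q\in\mathcal Q_\rho}\ \sup_{\|(X_0,u_0)\|\le1}\ \sup_{t\ge0}\ \big(|X(t)|+\nu\|u(t)\|_\infty\big).$$
Thus $\Gamma_1$ uses the norm of [1], while $\Gamma_0$ puts no price on the input. We compare the peaks with
$$G_\nu=\max\Big\{r_1e^{\alpha_1D},\ \max_{1\le k\le n}(r_1\cdots r_k)^{n+\nu-k}\Big\},\qquad r_i=\max\{1,\rho e^{\alpha_iD}\}.\tag{5}$$

### 2.3 Switched Predictor Law With a Sweeping Input

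By (3), there is $\Lambda=C(1+D)^n$ such that solutions of (1) with $U=0$ satisfy
$$|X_i(t)|\le\Lambda e^{\alpha_i^+D}\|(X_0,u_0)\|,\qquad0\le t\le D+2.\tag{6}$$
With $U=0$, the norm of $(X,u)$ grows by at most the factor $g=e^{|A|}(1+|B|)$ within one time unit. Set
$$C_0=2\sum_i|b_i|,\qquad R_i=\max\{1,\,4C_0\Lambda\rho e^{\alpha_i^+D}\}.\tag{7}$$
Then $R$ is ordered and $R_i\lesssim r_i$. Lemma 1 below associates with $R$ a point $p^0$, an input $v$ on $[0,1]$, and a finite set $S\subset[0,1]$. The control law has two phases.

*First phase.* Apply $U=0$ and read $y$ at the integer times $j$. Start with $\mu(0)=2$, and keep $\mu$ constant on each $(j,j+1]$.

- Until a valid reading occurs, put $\mu(j+1)=2g\mu(j)$.
- After a valid reading at time $j$, put $\mu(j+1)=\mu(j)/2$.
- If the reading at $j$ is invalid and the one at $j-1$ was valid, put $t_0=j+1$ and $\mu(t_0)=2g^2\mu(j)$. The phase ends at $t_0$.

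In the last case (V) gives $\|(X,u)\|\le\mu(t_0)$ on $[t_0-2,t_0]$.

*Second phase.* For $m\ge0$ let
$$t_m=t_0+m(D+2),\qquad\mu_m=2^{-m}\mu(t_0),\qquad\sigma_m=\mu_m/(4C_0).$$
Use the zoom $\mu_{m+1}$ on $(t_m,t_{m+1}]$. At time $t_m$ the controller holds a prediction $Z_m$ of $X(t_m+D)$. The first one is the quantized predictor of [1],
$$Z_0=e^{AD}y_1(t_0)+\int_0^De^{A(D-x)}By_2(x,t_0)\,dx.$$
Let $w_m$ be the minimum-energy input that steers $\dot X=AX+Bw$ from $Z_m$ to $\sigma_mp^0$ in unit time. Apply
$$U(t_m+s)=\begin{cases}w_m(s),&0<s\le1,\\ \sigma_mv(s-1),&1<s\le2,\\0,&2<s\le D+2.\end{cases}\tag{8}$$
Read $y_1$ at the times $t_m+D+1+\theta$, $\theta\in S$. Let $t'$ be the first of them with a valid reading, which exists by Lemma 2. Set
$$Z_{m+1}=e^{A(t_{m+1}+D-t')}y_1(t')+\int_{t'}^{t_{m+1}+D}e^{A(t_{m+1}+D-s)}BU(s-D)\,ds.\tag{9}$$
Each decision uses finitely many earlier readings, so the closed loop has a unique solution.

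## 3 Stability and Peak of the Sweeping Controller

**Theorem 1.** *Let $(A,B)$ be controllable with $\alpha_1>0$, and let $D>0$ and $0<\rho\le1/4$. For every $q\in\mathcal Q_\rho$, the controller of Section 2.3 makes $(X,u)=0$ globally asymptotically stable. Its peaks satisfy $\Gamma_0\lesssim G_0$ and $\Gamma_1\lesssim G_1$.*

We need two lemmas. The first constructs the sweep. The second shows that each cycle halves the uncertainty.

**Lemma 1.** *Let $R$ be ordered and put $\Pi_k=R_1\cdots R_k$. There are a point $p^0$, a piecewise continuous input $v$ on $[0,1]$ and a finite set $S\subset[0,1]$ with the following property. For every $\xi\in\mathcal B(R)$, the solution of $\dot X=AX+Bv$, $X(0)=p^0+\xi$, satisfies*
$$\min_{t\in S}|X(t)|\le C_0,\qquad|p^0|+|X(1)|\le CR_1,\tag{10}$$
$$\max_{[0,1]}|X|\le C\big(R_1+\max_k\Pi_k^{\,n-k}\big),\qquad\sup_{[0,1]}|v|\le C\max_k\Pi_k^{\,n+1-k}.\tag{11}$$

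*Proof.* **A fast step** (compare [14]). Let $\gamma_\tau(s)$ be the column with entries $\tau^{i-n}(e^{A\tau s}B)_i$. By (2), as $\tau\to0$ these entries converge uniformly on $[0,1]$ to the linearly independent functions $s^{n-i}/(n-i)!$. Hence $W_\tau=\int_0^1\gamma_\tau\gamma_\tau^\top ds$ has a uniformly bounded inverse for $0<\tau\le\tau_0$, where $\tau_0\le1$ depends only on $(A,B)$. The input
$$t\mapsto\tau^{k-n-1}\big(W_\tau^{-1}\gamma_\tau(1-t/\tau)\big)_k,\qquad0\le t\le\tau,$$
steers $0$ to the point with coordinates $\tau^{k-i}\delta_{ik}$, which is $b_k$. This input is bounded by $C\tau^{k-n-1}$, so the state on the way is bounded by $C\tau^{k-n}$.

**The path.** By (4), choose $C_1\ge1$ with $e^{At}\mathcal B(R)\subset\frac12C_1\mathcal B(R)$ for $0\le t\le1$. Put
$$N_i=\lceil C_1R_i\rceil,\qquad V_k=\prod_{i\le k}(2N_i+1)\le C\Pi_k.$$
List the points of $\mathcal B(N)$ with integer coordinates as $p^0,\dots,p^L$, as follows. Visit the *layers* with first coordinate $-N_1,\dots,N_1$ in this order. Traverse each layer by the same rule in one dimension less, alternately forwards and backwards.

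Consecutive points differ by some $\pm b_k$. There are at most $V_k$ such steps in all. For $k\ge2$, there are at most $V_k/V_1$ of them in one layer.

Give each step $\pm b_k$ the duration $h/(nV_k)$, where $h\le\tau_0$ is chosen below. Let $0=\theta_0<\dots<\theta_L\le h$ be the resulting times, and let $S$ be the set of these times. A layer, together with the step that leaves it, lasts at most $h/V_1$. Let $v$ be the concatenation of the corresponding fast-step inputs, followed by zero. It satisfies the second bound in (11).

**The path meets every state.** Put $p(t)=p^l$ on $[\theta_l,\theta_{l+1})$ and
$$F(t)=-e^{At}\xi-\int_0^te^{A(t-s)}Ap(s)\,ds,\qquad0\le t\le\theta_L.$$
The function $p-F$ starts at $p^0+\xi$, solves $\dot z=Az$ between the times $\theta_l$, and jumps by $p^l-p^{l-1}$ at $\theta_l$. Therefore
$$X(\theta_l)=p^l-F(\theta_l),$$
and between these times $X-(p-F)$ is the state of the current fast step.

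By (4), the integral in $F$ lies in $Ch\,\mathcal B(N)$. So for small $h$ we have $F(t)\in\mathcal B(N)$ and $|\dot F|=|A(F-p)|\le CN_1$. Decrease $h$, depending only on $(A,B)$, so that each coordinate of $F$ varies by at most 1 in time $h/V_1$. The bounds on $p^0$, $X(1)$ and $\max|X|$ now follow.

Let $T_a$ be the time at which layer $a$ is entered. The number $a-F_1(T_a)$ is nonpositive for $a=-N_1$ and nonnegative for $a=N_1$. It changes by at most 2 when $a$ increases by 1. Hence its modulus is at most 1 for some $a$.

That layer contains a point $p^l$ within 1 of $F(T_a)$ in every coordinate. All coordinates of $X(\theta_l)$ then have modulus at most 2, so $|X(\theta_l)|\le C_0$. ∎

**Lemma 2.** *In the second phase every cycle contains a valid reading, and for $\nu=0,1$,*
$$|X(t)|+\nu\|u(t)\|_\infty\lesssim G_\nu\mu_m,\qquad t_m\le t\le t_{m+1}.\tag{12}$$

*Proof.* We show by induction that
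$$\xi^m:=\sigma_m^{-1}e^{A}\big(X(t_m+D)-Z_m\big)\in\mathcal B(R).$$
By P1, the error of $y(t_0)$ has norm at most $\rho\mu_0$. The vector $\sigma_0\xi^0$ is the open-loop response to this error at time $D+1$. So (6) and (7) give the claim for $m=0$.

Assume the claim for $m$. By (8), $X(t_m+D+1)=\sigma_m(p^0+\xi^m)$. By Lemma 1, at one of the sampling times $|X|\le C_0\sigma_m=\mu_{m+1}/2$. By (V), a valid reading exists, and the first one has error at most $\rho\mu_{m+1}$. By (9), $\sigma_{m+1}\xi^{m+1}$ is the free response to this error after at most $D+2$ time units. Now (6) and (7) give the claim for $m+1$.

On $[t_0,t_0+D]$ we have $|X|\lesssim e^{\alpha_1D}\mu_0$. For $m\ge1$, the plant receives no input on $(t_m,t_m+D]$, and $|X(t_m)|\le CR_1\sigma_{m-1}$ by (10). Thus, for every $m$,
$$|X|\lesssim r_1e^{\alpha_1D}\mu_m\quad\text{on }[t_m,t_m+D].$$
The same bound follows for $Z_m$, then for $w_m$, and then for $X$ on $[t_m+D,t_m+D+1]$. During the sweep, (11) gives $|X|\lesssim G_0\mu_m$ and $\sigma_m|v|\lesssim G_1\mu_m$.

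Finally, $u(t)$ contains only inputs of the current and the previous cycle or, for $m=0$, values of $u(t_0)$. This proves (12). ∎

*Proof of Theorem 1.* Let $\varepsilon=\|(X_0,u_0)\|$. In the first phase, the norm up to time $j$ is at most $\varepsilon g^j$. The zoom equals $2(2g)^j$ until a valid reading occurs, so one does occur.

While the readings remain valid, $\mu(j)$ halves at each step and the norm is at most $g\mu(j)$ on $[j,j+1]$. If this goes on forever, the state tends to zero. Otherwise it tends to zero by (12).

Now let $0<\varepsilon\le1$ and $j_*=\lfloor\log_{2g}(1/\varepsilon)\rfloor$. Since $\varepsilon g^j\le2^{-j}$ for $j\le j_*$, all readings up to time $j_*$ are valid, with $\mu(j)=2^{1-j}$. Hence the norm is at most $C2^{-j_*}$ throughout the first phase, and $\mu(t_0)\le C2^{-j_*}$ if the phase ends. With (12),
$$\sup_{t\ge0}\big(|X(t)|+\nu\|u(t)\|_\infty\big)\lesssim G_\nu\,\varepsilon^{\ln2/\ln(2g)}.$$
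For $\varepsilon=0$ the state stays at zero. This gives both Lyapunov stability and the peak bounds. ∎

## 4 Lower Bound for Arbitrary Causal Controllers

**Assumption 1.** $A$ is invertible, and no $n-1$ distinct eigenvalues of $A$ have the same real part.

For $n\ge3$ this holds for every invertible $A$ with real spectrum. For $n\ge4$ it holds for generic $A$.

**Theorem 2.** *Let $(A,B)$ be controllable with $\alpha_1>0$, and let $\nu\in\{0,1\}$. If $n+\nu\ge4$, let Assumption 1 hold. Then, for all $D>0$ and $0<\rho\le1/4$, every controller satisfies $\Gamma_\nu\gtrsim G_\nu$.*

Under these hypotheses, Theorems 1 and 2 show that the optimal peak $\Gamma_\nu^*=\inf\Gamma_\nu$ satisfies $\Gamma_\nu^*\approx G_\nu$. In particular, for $\rho=\rho_0e^{-\beta D}$ with fixed $\rho_0\le1/4$ and $\beta\ge0$,
$$\lim_{D\to\infty}\frac{\ln\Gamma_\nu^*}{D}=\max\Big\{\alpha_1,\ \ 2\alpha_1-\beta,\ \ \max_k\,(n+\nu-k)\sum_{i\le k}(\alpha_i-\beta)^+\Big\}.\tag{13}$$

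The proof uses one family of quantizers. Fix a locally Lipschitz $q^0$ that satisfies P1–P3 with range 2 and error $\rho/2$. One example applies the map $s\mapsto\operatorname{sign}(s)\big(|s|-\rho/(2\sqrt n+2)\big)^+$ to each Euclidean component of $X$ and pointwise to $u$.

An *$\epsilon$-distortion* is a Lipschitz map $\Psi:\mathbb R^n\to\mathbb R^n$ with $|\Psi(z)-z|\le\epsilon|z|$ for all $z$. If $\epsilon\le\rho/2$, then
$$q^\Psi=(q_1^0\circ\Psi,\ q_2^0)\in\mathcal Q_\rho.$$
Indeed, on the unit ball the two errors add up to at most $\rho$. Outside it $\|(\Psi(X),u)\|>1-\rho/2$, so the reading has norm greater than $1-\rho$. Property P3 is inherited from $q^0$.

The *run* $(\Psi,x)$ is the closed-loop solution with quantizer $q^\Psi$ and initial condition $(x,0)$. Its *record* on $[0,T]$ is the restriction of $(y,U,\mu)$ to $[0,T]$. A record on $[0,T]$ fixes the plant input up to time $T+D$. We write
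$$X(t;x)=e^{At}x+\zeta(t),\qquad0\le t\le T+D,$$
for the response to this input from an arbitrary initial state $x$. The function $\zeta$ is Lipschitz and vanishes on $[0,D]$.

Lemma 3 gives the first term of (5). Lemma 4 shows that trajectories which are close, relative to their distance from the origin, cannot be told apart. Lemma 5 bounds the share of initial states that one input can bring near the origin.

**Lemma 3.** *Every controller satisfies $\Gamma_1\ge\Gamma_0\ge\frac14r_1e^{\alpha_1D}$.*

*Proof.* With $u_0=0$ we have $X(D)=e^{AD}X_0$, so $\Gamma_0\ge e^{\alpha_1D}$.

Now take a unit vector $x$ with $|e^{2AD}x|\ge e^{2\alpha_1D}$, and let $\kappa=1-\rho/2$. By uniqueness of solutions, the runs $(\kappa\,\mathrm{id},x)$ and $(\mathrm{id},\kappa x)$ have the same record on $[0,D]$. Their states at time $2D$ therefore differ by $\frac\rho2e^{2AD}x$. One of the two has norm at least $\frac\rho4e^{2\alpha_1D}$. ∎

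**Lemma 4.** *Let $n\ge3$ and let Assumption 1 hold. Consider the record on $[0,T]$ of a run $(\Psi,\hat x)$, where $\Psi$ is an $\epsilon$-distortion. Let $\delta>0$ satisfy $\epsilon':=(1+\epsilon)(1+\delta)-1\le\rho/2$. For almost every $x$ such that*
$$|e^{At}(x-\hat x)|\le\delta|X(t;x)|,\qquad0\le t\le T,\tag{14}$$
*there is an $\epsilon'$-distortion $\Psi'$ for which the run $(\Psi',x)$ has the same record on $[0,T]$.*

*Proof.* Let $\mathcal M$ be the finite set of zoom values in the record. We discard two null sets of points $x$. Both times we use that a locally Lipschitz image in $\mathbb R^n$ of a subset of $\mathbb R^d$, $d<n$, is null.

First, discard $x$ if $X(s+h;x)=\kappa X(s;x)$ for some $s,s+h\in[0,T]$ and some ratio $\kappa$ of two elements of $\mathcal M$, with $(h,\kappa)\ne(0,1)$. This equation reads
$$(e^{Ah}-\kappa I)\,e^{As}x=\kappa\zeta(s)-\zeta(s+h).\tag{15}$$
Fix $\kappa$. Since no eigenvalue of $A$ is zero, $e^{Ah}-\kappa I$ is singular for only finitely many $h\in[-T,T]$. Away from these values, (15) gives $x$ as a locally Lipschitz function of $(s,h)$. The resulting set is null because $n\ge3$.

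Consider a singular value $h$. It is nonzero, because $(h,\kappa)\neq(0,1)$. By controllability, each eigenvalue of $A$ has a single Jordan block. So the dimension of $\ker(e^{Ah}-\kappa I)$ equals the number of distinct eigenvalues $\lambda$ with $e^{\lambda h}=\kappa$. These all have real part $h^{-1}\ln\kappa$, so there are at most $n-2$ of them. The solutions of (15) are thus parametrized, in a locally Lipschitz way, by $s$ and at most $n-2$ further real numbers. They form a null set.

Second, discard $x$ if $AX(t;x)=aB$ for some $t\in[0,T]$ and $a\in\mathbb R$. These points are $e^{-At}(aA^{-1}B-\zeta(t))$, again a null set.

Take any remaining $x$ that satisfies (14). The projection of $X(\cdot\,;x)$ onto $B^\perp$ is $C^1$ with nowhere vanishing derivative, and $X(\cdot\,;x)$ is injective on $[0,T]$. By compactness, its inverse is Lipschitz. Moreover, the compact curves $X(\cdot\,;x)/\tilde\mu$, $\tilde\mu\in\mathcal M$, are pairwise disjoint. Hence
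$$E\big(X(t;x)/\tilde\mu\big)=e^{At}(\hat x-x)/\tilde\mu$$
defines a Lipschitz map on their union. By (14), $|E(z)|\le\delta|z|$ there.

A real Lipschitz function on a subset of $\mathbb R^n$ has a Lipschitz extension to $\mathbb R^n$ [16]. Extend each component of $E$, and then replace $E(z)$ by its projection onto the closed ball of radius $\delta|z|$ about the origin. The result is Lipschitz and is unchanged on the curves.

Thus $\Phi=\mathrm{id}+E$ is a $\delta$-distortion with
$$\Phi\big(X(t;x)/\mu(t)\big)=X(t;\hat x)/\mu(t),\qquad0\le t\le T.$$
The map $\Psi'=\Psi\circ\Phi$ is an $\epsilon'$-distortion. The given record solves the closed-loop equations for $(\Psi',x)$ on $[0,T]$, and uniqueness completes the proof. ∎

Let $f_i$ be the spectral projection of $b_i$ onto the sum of the real generalized eigenspaces with real part $\alpha_i$. Then $f_i-b_i$ lies in the span of those $b_j$ with $\alpha_j>\alpha_i$. In particular, $f_1,\dots,f_n$ is a basis. For $t\ge0$,
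$$c(1+t)^{1-n}e^{\alpha_it}\le|e^{At}f_i|\le C(1+t)^{n-1}e^{\alpha_it}.\tag{16}$$
A *box* is a set $\{x^*+\sum_i\eta_if_i:0\le\eta_i<\ell_i\}$ whose sides $\ell_i$ are constant on blocks.

**Lemma 5.** *Let $\bar n=n+\nu$, $1\le k<\bar n$, and $d,\Gamma,T\ge1$. Let $X(t;x)$ be the response of $\dot X=AX+Bw$, $X(0)=x$, to a fixed input $w$. In a box with sides $\ell_i$, consider the points $x$ such that*
$$|X(t;x)|+\nu|w(t)|\le\Gamma\ \text{ on }[T-1,T],\qquad\min_{t\in[T-1,T]}|X(t;x)|\le d.$$
*Their share of the volume of the box is at most*
$$C\,\Gamma^{1/(\bar n-k)}\prod_{i\le k}\frac{d}{\ell_ie^{\alpha_iT}}.$$

*Proof.* Put $X_{n+1}=w$. The coordinates $X_1,\dots,X_{\bar n-1}$ solve a linear system whose matrix is the leading submatrix of $A$ of order $\bar n-1$. It is driven through its last equation by $X_{\bar n}$, and $|X_{\bar n}|\le C\Gamma$ on $[T-1,T]$. As in (2), the $i$th coordinate of its impulse response is $O(|t|^{\bar n-1-i})$.

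Let $\tau=\Gamma^{-1/(\bar n-k)}\le1$. Suppose $s,t\in[T-1,T]$, $|X(t;x)|\le d$ and $|s-t|\le\tau$. Variation of constants gives
$$|X_i(s;x)|\le C(d+\Gamma\tau^{\bar n-i})\le Cd,\qquad i\le k.\tag{17}$$
So every point under consideration satisfies (17) at one of at most $2/\tau$ fixed instants $s$.

Fix such an $s$, and consider a diagonal block $A'$ of $A$ with real part $a$. By triangularity, the coordinates of $X(s;x)$ in this block equal $e^{A's}\eta'$ plus a term that depends only on the $\eta_j$ of later blocks. Here $\eta'$ collects the $\eta_j$ of the block itself.

For a scalar block, $e^{A's}=e^{as}$. For a $2\times2$ block, $e^{A's}$ has determinant $e^{2as}$. Its first row, $e^{as}(\cos\omega s,\ \omega^{-1}\sin\omega s)$, has an entry of modulus at least $ce^{as}$. This last fact covers the case in which $k$ splits the block.

Integrate over $\eta$ block by block, starting with the first. The share of the box that satisfies (17) is at most $C\prod_{i\le k}d/(\ell_ie^{\alpha_is})$. Summing over the instants $s$ proves the lemma. ∎

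*Proof of Theorem 2.* Write $\Gamma=\Gamma_\nu\ge1$ and $\bar n=n+\nu$. If $\bar n\le3$, each term $(r_1\cdots r_k)^{\bar n-k}$ is at most $r_1^2\le r_1e^{\alpha_1D}$, and Lemma 3 suffices.

Let $\bar n\ge4$, so that $n\ge3$. By Lemma 3, it remains to prove
$$\Gamma\gtrsim(r_1\cdots r_k)^{\bar n-k}\tag{18}$$
for each $k<\bar n$ with $r_k>1$. Any other $k$ gives a term that equals 1 or is dominated by one of these. For $i\le k$ we have $\alpha_i>0$ and $r_i=\rho e^{\alpha_iD}$.

Since $G_\nu$ is bounded for bounded $D$, we may assume that $D\ge1$ and that $1/D\le\alpha_i$ for every positive $\alpha_i$. We may also assume $\Gamma\le e^{n^2\alpha_1D}$, since otherwise (18) holds.

**Nested boxes.** Put
$$J=\lceil n^2\alpha_1D^2\rceil+1,\qquad d_j=e^{j/D},\qquad I_j=[D+j-1,\,D+j],\qquad\delta=\frac{\rho}{4(J+1)}.$$
Then $d_J>\Gamma$ and $(1+\delta)^{J+1}-1\le\rho/2$. By (16), there is $H$ with $1\le H\lesssim1$ such that, for $0\le t\le D+J$,
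$$|e^{At}f_i|\le He^{\alpha_it},\qquad|e^{At}f_1|\ge H^{-1}e^{\alpha_1t}|f_1|.$$
Set $\ell=\delta/(4nH^2)$, so that $\ell\gtrsim\rho$.

The box $Q_0$ of level 0 has corner $f_1/(2|f_1|)$ and all sides equal to $\ell$. It lies in the unit ball. For $x,x'\in Q_0$,
$$|e^{At}(x-x')|\le\frac{\delta e^{\alpha_1t}}{4H}\le\delta|e^{At}x|,\qquad0\le t\le D.\tag{19}$$
For $1\le j\le J$, partition $Q_0$ into congruent boxes of level $j$, with sides $\ell_{i,j}$ defined as follows. If $\alpha_i\le0$, let $\ell_{i,j}=\ell$. If $\alpha_i>0$, let $\ell_{i,j}$ be the largest of $\ell,\ell/2,\ell/4,\dots$ that does not exceed $\ell d_je^{-\alpha_i(D+j)}$.

The latter quantity is at most $\ell$ and is nonincreasing in $j$, so the partitions are nested. For $x,x'$ in the same box of level $j$,
$$|e^{At}(x-x')|\le nH\ell d_j\le\delta d_j,\qquad t\in I_j.\tag{20}$$

**Live boxes.** We declare some boxes *live*, by induction on the level. Each live box of level $j$ carries a record on $[0,D+j]$ that extends the record of its parent and has two properties:

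(a) For almost every $x$ in the box, this record is produced by a run $(\Psi,x)$ in which $\Psi$ is a $\big((1+\delta)^{j+1}-1\big)$-distortion.

(b) For every $x$ in the box and $1\le m\le j$, we have $|X(t;x)|\ge d_m$ on $I_m$.

The box $Q_0$ is live. It carries the record on $[0,D]$ of a run $(\mathrm{id},\hat x)$ with $\hat x\in Q_0$. Property (a) follows from (19) and Lemma 4.

Let a box of level $j-1$ be live. Since $D\ge1$, its record determines $X(t;x)$ on $I_j$. A child of this box is declared live if $|X(t;x)|\ge d_j$ for all $t\in I_j$ and all $x$ in the child. This gives (b).

In a live child, choose a point $\hat x$ for which the parent's property (a) provides a run. Assign to the child the record of that run on $[0,D+j]$. By (19), (20) and (b), condition (14) holds on $[0,D+j]$ for every $x$ in the child. Lemma 4 then gives (a).

**Counting.** No box of level $J$ is live, since otherwise (a) and (b) would give a run from the unit ball with $|X|\ge d_J>\Gamma$. Thus every $x\in Q_0$ is *lost* at some level $j\le J$, meaning that its box of level $j-1$ is live and its box of level $j$ is not. By (20), such a point satisfies
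$$\min_{t\in I_j}|X(t;x)|\le2d_j.$$

The delay now enters. Let $j'=\max\{0,\lceil j-D\rceil\}\le j-1$, and let $Q$ be a live box of level $j'$. Its record covers $[0,j]$, so it fixes the plant input up to time $D+j$ for all descendants of $Q$. By (a), for almost every $x\in Q$ the response $X(\cdot\,;x)$ is a closed-loop trajectory up to that time. It therefore obeys the bound $\Gamma$ required in Lemma 5.

The sides of $Q$ satisfy
$$\ell_{i,j'}\,e^{\alpha_i(D+j)}\ge c\,\ell\,d_j\,e^{\alpha_iD},\qquad i\le k.$$
If $j'\ge1$, this follows from $\ell_{i,j'}\ge\frac12\ell d_{j'}e^{-\alpha_i(D+j')}$ and $D-1<j-j'\le D$. If $j'=0$, it follows from $d_j\le e$.

Apply Lemma 5 to each such $Q$, with $T=D+j$ and $d=2d_j$. The share of $Q_0$ lost at level $j$ is at most $C\Gamma^{1/(\bar n-k)}\prod_{i\le k}(\ell e^{\alpha_iD})^{-1}$. These shares add up to 1, so
$$\Gamma^{1/(\bar n-k)}\ge\frac cJ\prod_{i\le k}\ell e^{\alpha_iD}\gtrsim r_1\cdots r_k.$$
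This is (18). ∎

**Remark.** Assumption 1 is used only in Lemma 4. Suppose the class of quantizers is enlarged to time-dependent maps that satisfy P1–P3 at each instant. In that lemma, one can then define $E(t,z)$ for $t\le T$ as the projection of $e^{At}(\hat x-x)/\mu(t)$ onto the ball of radius $\delta|z|$, and as zero afterwards. No points need to be discarded, and the proof of Theorem 1 is unchanged. For this larger class, $\Gamma_\nu^*\approx G_\nu$ therefore holds for every controllable pair with $\alpha_1>0$.

## 5 Extension to Componentwise Quantization

The stability estimates of [1] use only P1–P3, but the quantizers described and simulated there act on each component separately. This structure changes the answer. Let $\mathcal Q_\rho^{\rm cw}$ consist of those $q\in\mathcal Q_\rho$ for which the $i$th component of $q_1(X)$ depends only on $e_i^\top X$, where $e_1,\dots,e_n$ is the standard basis.

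**Theorem 3.** *Let $(A,B)$ be controllable with $\alpha_1>0$, and let $D>0$ and $0<\rho\le1/4$. With $\mathcal Q_\rho^{\rm cw}$ in place of $\mathcal Q_\rho$,*
$$\Gamma_0^*\approx\Gamma_1^*\approx\max\{e^{\alpha_1D},\ \rho e^{2\alpha_1D}\}.$$
*A globally asymptotically stabilizing controller attains these orders.*

*Proof.* With the example of $q^0$ given in Section 4, both quantizers in the proof of Lemma 3 are componentwise. This proves the lower bound.

For the upper bound, we change only the sweep and the estimate (9). Choose $h\in(0,1]$ so that, for all $\theta_1,\dots,\theta_n\in[0,h]$, the matrix $W$ with rows $e_i^\top e^{A\theta_i}$ satisfies $|W^{-1}|\le2$. Put
$$\sigma_m=\mu_m/4,\qquad\bar R=\max\{1,\ C_2(1+D)^n\rho e^{\alpha_1D}\},\qquad p^0=-2e^{|A|}\bar R\sum_ie_i,$$
where $C_2$ is sufficiently large, depending only on $(A,B)$. Let $v$ be the minimum-energy input that steers $p^0$ to $-p^0$ in time $h$, followed by zero.

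If $|\xi|\le\bar R$, every component of the solution from $p^0+\xi$ changes sign on $[0,h]$. Also $|v|+|X|+|\dot X|\le C\bar R$ on $[0,1]$. So on a sufficiently fine finite grid $S\subset[0,h]$, independent of $\xi$, every component has modulus at most 1 somewhere.

Define $\xi^m$ as in Lemma 2. By (6), $|\xi^0|\le\bar R$. Assume $|\xi^m|\le\bar R$. Applying P1–P3 on the coordinate axes shows that (V) holds for each component separately. Since $\sigma_m=\mu_{m+1}/2$, each component has a valid reading during the sweep.

Take the first valid reading of each component and subtract the known response to $\sigma_mp^0$ and $\sigma_mv$. This yields $\sigma_mW\xi^m$, for a known matrix $W$ as above, with error at most $\sqrt n\,\rho\mu_{m+1}$. Hence $X(t_m+D+1)$ is known to within $2\sqrt n\,\rho\mu_{m+1}$.

Let $Z_{m+1}$ be the prediction from this estimate. Then
$$|\xi^{m+1}|\le8\sqrt n\,\rho\,|e^{A(D+2)}|\le\bar R,$$
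which closes the induction. Since $\bar R\lesssim r_1$, the rest of the proofs of Lemma 2 and Theorem 1 applies with $r_1e^{\alpha_1D}$ in place of $G_\nu$. ∎

## 6 Examples

**The plant simulated in [1].** Here $A=\left[\begin{smallmatrix}-1&1\\0&1\end{smallmatrix}\right]$ and $B=(0,1)^\top$. Theorems 1 and 2 give $\Gamma_1^*\approx\max\{e^D,\rho e^{2D}\}$.

In the notation of [1], its stability condition implies $\rho<M_2/\big(M_3(1+\lambda)(1+M_0)^2\big)$. The constants there satisfy
$$M_2\le|K|^{-1}e^{-|A+BK|D},\qquad M_3\ge|K|e^{|A|D},\qquad1+\lambda>e^D,\qquad M_0\ge e^D.$$
This gives the restriction quoted in the introduction. For the gain $K=[0\ \ {-3}]$ used in [1], it requires $\rho<e^{-6.9D}$. By (13), a ratio of order $e^{-D}$ already gives the growth rate of exact measurements, and no smaller exponent does.

**An unstable Jordan block.** Let $A$ be one Jordan block with eigenvalue $a>0$, let $(A,B)$ be controllable, and fix $\rho$. The table lists $\lim_{D\to\infty}(aD)^{-1}\ln\Gamma^*_\nu$.

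| Quantizers and peak | $n=2$ | $n=3$ | $n=4$ | $n=5$ | any $n\ge3$ |
|---|---|---|---|---|---|
| Componentwise, either peak | 2 | 2 | 2 | 2 | 2 |
| General, plant state only | 2 | 2 | 4 | 6 | $\lfloor n^2/4\rfloor$ |
| General, plant and actuator states | 2 | 4 | 6 | 9 | $\lfloor(n+1)^2/4\rfloor$ |

The middle row shows that an unlimited actuator does not remove the quadratic growth.

**One unstable mode.** Let a controllable plant have one eigenvalue $a>0$ and $n-1\ge1$ negative real eigenvalues, and fix $\rho$. The term $k=1$ in (13) shows that $\Gamma_1^*$ grows at rate $na$. Stable modes do not enter the data-rate theorem, but here each of them adds $a$ to the rate. They lengthen the chain through which the input must move the unstable mode while the whole state passes near zero.

## 7 Conclusions and Future Work

For controllable single-input plants with an exponentially unstable mode, the resolution demanded in [1] can be relaxed to order $e^{-\alpha_1D}$ while keeping the peak of exact measurements up to polynomial factors. For coarser quantizers, the loss is given by Theorem 3 in the componentwise case. In the general case it is given by (5), under the spectral assumption of Theorem 2.

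Several questions remain open. We do not know whether Assumption 1 is needed for time-invariant quantizers. The Lipschitz constants of the quantizers in Lemma 4 are not uniformly bounded, and a prescribed bound might lower the optimal peak. The sweeping controller uses an exact model, and its number of readings per cycle can be exponential in $D$, so limits on sampling and model accuracy should be studied as well. Multi-input plants and plants that are only stabilizable are not treated here.

## References

[1] F. Koudohode and N. Bekiaris-Liberis. Simultaneous compensation of input delay and state/input quantization for linear systems via switched predictor feedback. arXiv:2404.11194, 2024.

[2] Z. Artstein. Linear systems with delayed controls: a reduction. *IEEE Trans. Automat. Control*, 27, 1982.

[3] M. Krstic. *Delay Compensation for Nonlinear, Adaptive, and PDE Systems*. Birkhäuser, 2009.

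[4] R. W. Brockett and D. Liberzon. Quantized feedback stabilization of linear systems. *IEEE Trans. Automat. Control*, 45, 2000.

[5] D. Liberzon. Hybrid feedback stabilization of systems with quantized signals. *Automatica*, 39, 2003.

[6] D. Liberzon. Quantization, time delays, and nonlinear stabilization. *IEEE Trans. Automat. Control*, 51, 2006.

[7] C. De Persis and F. Mazenc. Stability of quantized time-delay nonlinear systems: a Lyapunov–Krasowskii-functional approach. arXiv:0812.2683, 2008.

[8] S. Tatikonda and S. Mitter. Control under communication constraints. *IEEE Trans. Automat. Control*, 49, 2004.

[9] V. Kostina, Y. Peres, G. Ranade, and M. Sellke. Exact minimum number of bits to stabilize a linear system. *IEEE Trans. Automat. Control*, 67, 2022.

[10] Y. Nakahira, N. Matni, and J. C. Doyle. Hard limits on robust control over delayed and quantized communication channels with applications to sensorimotor control. *IEEE Conf. Decision and Control*, 2015.

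[11] V. Malik, V. Kostina, and B. Hassibi. Rate-cost trade-offs in $H_\infty$ control with initial state uncertainty. arXiv:2609.21270, 2026.

[12] G. Kreisselmeier. Stabilization of linear systems in the presence of output measurement saturation. *Systems Control Lett.*, 29, 1996.

[13] R. Koplon and E. D. Sontag. Linear systems with sign-observations. *SIAM J. Control Optim.*, 31, 1993.

[14] T. I. Seidman. How violent are fast controls? *Math. Control Signals Systems*, 1, 1988.

[15] Y. Peres and W. Schlag. Two Erdős problems on lacunary sequences: chromatic number and Diophantine approximation. *Bull. London Math. Soc.*, 42, 2010.

[16] E. J. McShane. Extension of range of functions. *Bull. Amer. Math. Soc.*, 40, 1934.
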